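\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\ER}{\mathrm{ER}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the Gaussian measure bounds\\ for shifted cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Translating a cone changes its Gaussian measure by a controlled factor. Friedlander, Kubal, Plan, and Scott bound this factor from above and below, by two separate arguments, and build their average-case theory of exact regularization on the result. This paper derives both bounds, with the same constants and for every measurable cone, from one scalar inequality. The inequality follows from an integration by parts and Cauchy--Schwarz. The proof needs no auxiliary Gaussian measure, duality theorem, tuned parameter, or concentration inequality. It also improves the original lower bound on the expected regularization threshold by a factor that tends to two.
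\end{abstract}

\noindent\textbf{Key words.} Gaussian measure, shifted cones, exact regularization, linear programming

\section{Introduction}

A linear program often keeps its solution when a small convex penalty is added to the objective, a phenomenon studied by Mangasarian and Meyer~\cite{MM} and, for general convex programs, by Friedlander and Tseng~\cite{FT}. How small the penalty must be depends on the cost vector. Friedlander, Kubal, Plan, and Scott~\cite{FKPS} estimate the admissible size for a Gaussian cost by comparing the measure of a cone with the measure of its translate. That comparison is their main technical theorem. We prove it one ray at a time, which turns it into a question about a single function of one variable.

Given a nonempty polytope $Q\subset\R^n$, a proper convex function $\psi$, and $g\sim\mathcal N(0,I_n)$, consider
\begin{equation}
\text{minimize}\ \{\,-g\cdot x \mid x\in Q\,\} \tag{$P_0$}
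\end{equation}
and, for $\varepsilon>0$,
\begin{equation}
\text{minimize}\ \{\,-g\cdot x+\varepsilon\psi(x) \mid x\in Q\,\}. \tag{$P_\varepsilon$}
\end{equation}
The vectors $g$ for which a vertex $z$ solves $P_0$ form the normal cone
\[
N(z)=\{\,v \mid v\cdot(x-z)\le 0 \text{ for all } x\in Q\,\}.
\]
For differentiable $\psi$, those for which $z$ solves $P_\varepsilon$ form the translate $N(z)+\varepsilon\nabla\psi(z)$. This is how shifted cones enter the problem.

\subsection{Shifted cones and Gaussian measure}

Throughout, $n\ge1$, the norm is Euclidean, $t_+=\max\{t,0\}$, and $\gamma$ is the law of $g$. A \emph{cone} is a measurable set $V\subseteq\R^n$ with $rV=V$ for all $r>0$. It need not be convex or closed. Its dual
\[
V^*=\{\,y \mid y\cdot x\ge0 \text{ for all } x\in V\,\}
\]
is a closed convex cone, and $\Pi_{V^*}w$ denotes the point of $V^*$ nearest to $w$. The result to be proved is \cite[Theorem~1.3]{FKPS}.

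\begin{theorem}[Shifted-cone bounds]\label{thm:main}
Let $V\subseteq\R^n$ be a cone, let $w\in\R^n$, and put
\begin{equation}\label{eq:ab}
a=\dist(w,-V^*),\qquad b=\dist(w,V^*).
\end{equation}
Then
\[
\gamma(V)\exp\left(-\tfrac12\|w\|^2-a\sqrt n\right)
\;\le\;\gamma(V+w)\;\le\;
\gamma(V)\exp\left(-\tfrac12\|\Pi_{V^*}w\|^2+b\sqrt n\right).
\]
\end{theorem}

Because $0\in V^*$, both $a$ and $b$ are at most $\|w\|$. This gives the simplified form \cite[Corollary~1.4]{FKPS}.

\subsection{Summary of contributions}

The statement of Theorem~\ref{thm:main} belongs to \cite{FKPS}. Our contribution is the proof, together with two by-products.

\begin{enumerate}
\item \emph{One argument for both bounds.} The Gaussian mass along a ray is described by an increasing function $M$, whose logarithmic derivative $m$ satisfies $m(t)\,(m(t)-t)\le n$. Hence $m(t)\le\sqrt n+t_+$. Integrating to the left of zero gives the lower bound, and integrating to the right gives the upper bound.

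\item \emph{A sharp intermediate estimate.} The proof passes through bounds in terms of $M$ itself (Lemma~\ref{lem:rays}), which thin cones attain in the limit.

\item \emph{Expected threshold.} Corollary~\ref{cor:er} recovers the probability bound of \cite[Corollary~2.2]{FKPS} and improves the constant in its expectation bound.
\end{enumerate}

Section~\ref{sec:proofs} collects the proofs. The first three, which use no outside results beyond elementary calculus and geometry, make up the whole argument for Theorem~\ref{thm:main}.

\subsection{Recent work}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original one \cite[Section~5]{FKPS}. For the upper bound, it changes the reference measure to a Gaussian of variance $\kappa>1$ and applies H\"older's inequality. It then controls the density ratio over $V$ through a convex conjugate and weak duality, selects $\kappa$, and treats $b=0$ by a limit. For the lower bound, it starts afresh with a Gaussian conditioned on $V$, and combines Jensen's inequality, the Moreau decomposition, and the independence of radius and direction.

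We keep three elementary ingredients of that proof: the separation of radius from direction, the estimate of $w\cdot x$ by a distance to the dual cone, and the closing Pythagorean identity. The difference is that we separate radius from direction before making any estimate. Lemma~\ref{lem:growth} then replaces all the remaining steps in both halves.

Friedlander~\cite{F26} has since adapted the change of variables and the Jensen step to noncentered Gaussian costs over $0/1$ polytopes. His estimates concern a sum over all normal cones and involve the Gaussian width of the polytope. For the assignment problem they are stronger than bounds that depend only on dimension and radius, including Corollary~\ref{cor:er}.

Our tools are classical. The polar formula \eqref{eq:polar} expresses the density of the projected normal distribution~\cite{PR}. Inequality \eqref{eq:key} is equivalent to a known bound on ratios of parabolic cylinder functions; see Segura~\cite{Seg12} and \cite[Section~3.1]{Seg24}, and the earlier work of Amos~\cite{Amos}. For $n=1$ it is Birnbaum's inequality for the Mills ratio~\cite{Birn}. We include its brief derivation. Integrating a differential inequality for a log-moment generating function is familiar from the Herbst argument. Indeed, the second estimate in \eqref{eq:growth} also follows from Gaussian concentration for Lipschitz functions \cite[Theorem~5.5]{BLM}, a much deeper fact that we do not use.

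\section{Radial bounds}\label{sec:radial}

A shifted cone is a union of rays that issue from its apex. We describe the Gaussian mass along these rays by the \emph{radial integral}
\begin{equation}\label{eq:M}
M(t)=\int_0^\infty r^{n-1}e^{tr-r^2/2}\,dr\qquad(t\in\R).
\end{equation}
This function is positive and increasing, and it does not depend on the cone.

\subsection{Reduction to one variable}

Let $d\theta$ denote surface measure on the unit sphere $\Sph$, understood as counting measure when $n=1$. The first lemma removes the cone from the problem.

\begin{lemma}[Decomposition into rays]\label{lem:rays}
For every cone $V\subseteq\R^n$ and every $w\in\R^n$,
\begin{equation}\label{eq:polar}
e^{\|w\|^2/2}\,\gamma(V+w)=(2\pi)^{-n/2}\int_{V\cap\Sph}M(-w\cdot\theta)\,d\theta .
\end{equation}
With $a$ and $b$ as in \eqref{eq:ab},
\begin{equation}\label{eq:sandwich}
\gamma(V)\,\frac{M(-a)}{M(0)}\;\le\; e^{\|w\|^2/2}\,\gamma(V+w)\;\le\;\gamma(V)\,\frac{M(b)}{M(0)} .
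\end{equation}
\end{lemma}

The second lemma estimates the two ratios.

\begin{lemma}[Growth of the radial integral]\label{lem:growth}
For all real $t$, we have $(\log M)'(t)\le\sqrt n+t_+$. Consequently, for $s\ge0$,
\begin{equation}\label{eq:growth}
\frac{M(-s)}{M(0)}\ge e^{-s\sqrt n}
\qquad\text{and}\qquad
\frac{M(s)}{M(0)}\le e^{s\sqrt n+s^2/2}.
\end{equation}
\end{lemma}

\subsection{Thin cones}

Neither ratio in \eqref{eq:sandwich} can be improved as a function of $n$ and the distance it involves. Fix $w\ne0$, and for $0<\delta<1$ let
\[
V_\delta=\{\,x \mid w\cdot x\ge(1-\delta)\|w\|\|x\|\,\}.
\]
This cone contains $w$, so $\|w+y\|\ge\|w\|$ for all $y\in V_\delta^*$, and $a=\|w\|$. By \eqref{eq:polar}, the quotient $e^{\|w\|^2/2}\gamma(V_\delta+w)/\gamma(V_\delta)$ is the average of $M(-w\cdot\theta)/M(0)$ over a cap centered at $w/\|w\|$. It tends to $M(-a)/M(0)$ as $\delta\downarrow0$. In the same way, the cones $-V_\delta$ have $b=\|w\|$ and attain the upper bound in the limit.

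\section{Application to exact regularization}\label{sec:er}

Almost surely, $g\cdot z$ takes distinct values at distinct vertices $z$ of $Q$. Then $P_0$ has a single solution $z^\star$, the only vertex whose normal cone contains $g$. Thus the vertex normal cones partition $\R^n$ up to a null set.

Following \cite{FKPS}, write $\ER(\varepsilon)$ for the event that $z^\star$ solves $P_\varepsilon$. For $0<\varepsilon'<\varepsilon$, the objective of $P_{\varepsilon'}$ is a strict convex combination of the objectives of $P_0$ and $P_\varepsilon$. On $\ER(\varepsilon)$, therefore, $z^\star$ is the only solution of $P_{\varepsilon'}$. Let $\overline\varepsilon$ be the supremum of those $\varepsilon$ for which $\ER(\varepsilon)$ occurs, or zero if there are none. Every regularization parameter in $(0,\overline\varepsilon)$ leaves the solution set unchanged.

\begin{corollary}[Threshold under the membership condition]\label{cor:er}
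Let $B>0$, and assume that each vertex $z$ of $Q$ has a subgradient $v_z\in\partial\psi(z)\cap N(z)$ with $\|v_z\|\le B$. Then, for all $\varepsilon>0$,
\[
\mathbb P(\ER(\varepsilon))\ge\exp\left(-\tfrac12\varepsilon^2B^2-\varepsilon B\sqrt n\right),
\qquad\text{and}\qquad
\mathbb E\,\overline\varepsilon\ge\frac1{B\sqrt{n+1}} .
\]
\end{corollary}

The first estimate is that of \cite[Corollary~2.2]{FKPS}, where the bound on the mean is $(1-e^{-4n})/(2B\sqrt n)$. We use the same sum over vertices. The gain comes from integrating the lower bound in \eqref{eq:sandwich} exactly.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rays}]
Use polar coordinates $x=w+r\theta$ about the apex. For $r>0$, the point $x$ lies in $V+w$ exactly when $\theta\in V$. Moreover, $dx=r^{n-1}\,dr\,d\theta$ and $\|x\|^2=\|w\|^2+2r\,w\cdot\theta+r^2$. Integrating the Gaussian density gives \eqref{eq:polar}.

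If $\theta\in V\cap\Sph$ and $y\in V^*$, then $y\cdot\theta\ge0$, so
\[
-\|w+y\|\le-(w+y)\cdot\theta\le-w\cdot\theta\le(y-w)\cdot\theta\le\|w-y\| .
\]
Taking the best $y$ on each side yields $-a\le-w\cdot\theta\le b$. The integrand in \eqref{eq:polar} thus lies between $M(-a)$ and $M(b)$. The same formula with zero shift has the constant integrand $M(0)$ and the value $\gamma(V)$, which proves \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The Gaussian decay permits differentiation under the integral in \eqref{eq:M}, and each derivative in $t$ multiplies the integrand by $r$. Hence $(M')^2\le MM''$ by Cauchy--Schwarz, and
\begin{equation}\label{eq:ode}
nM+tM'-M''=\int_0^\infty\frac{\partial}{\partial r}\left(r^ne^{tr-r^2/2}\right)dr=0 .
\end{equation}
So $m=M'/M$ satisfies $m^2\le M''/M=n+tm$, that is,
\begin{equation}\label{eq:key}
m\,(m-t)\le n .
\end{equation}
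The two factors cannot both exceed $\sqrt n$, and the smaller one is $m-t_+$. Thus $(\log M)'=m\le\sqrt n+t_+$. Integrating over $[-s,0]$ and over $[0,s]$ gives \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert \eqref{eq:growth} into \eqref{eq:sandwich} to obtain
\[
\gamma(V)\,e^{-\|w\|^2/2-a\sqrt n}\le\gamma(V+w)\le\gamma(V)\,e^{-(\|w\|^2-b^2)/2+b\sqrt n}.
\]
Let $p=\Pi_{V^*}w$. Since $V^*$ is a cone, $\|w-\lambda p\|^2$ is minimized over $\lambda>0$ at $\lambda=1$. Hence $(w-p)\cdot p=0$, and $\|w\|^2-b^2=\|p\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:er}]
Suppose that $g\in N(z)+\varepsilon v_z$ for a vertex $z$. This translate is contained in the convex cone $N(z)$, so $z$ solves $P_0$. It also solves $P_\varepsilon$, because
\[
g\cdot(x-z)\le\varepsilon v_z\cdot(x-z)\le\varepsilon\psi(x)-\varepsilon\psi(z)\qquad(x\in Q).
\]
For $s\ge0$, define the decreasing function
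\[
h(s)=e^{-s^2/2}\,\frac{M(-s)}{M(0)}=\frac1{M(0)}\int_s^\infty(u-s)^{n-1}e^{-u^2/2}\,du .
\]
Since $a\le\|w\|$, inequality \eqref{eq:sandwich} gives $\gamma(V+w)\ge\gamma(V)\,h(\|w\|)$ for every cone $V$. The vertex normal cones partition $\R^n$ up to a null set, so
\[
\mathbb P(\ER(\varepsilon))\ge\sum_z\gamma(N(z)+\varepsilon v_z)\ge h(\varepsilon B)\sum_z\gamma(N(z))=h(\varepsilon B).
\]
The first claim now follows from \eqref{eq:growth}.

For the second claim, $\ER(\varepsilon)$ implies $\overline\varepsilon\ge\varepsilon$. Exchanging the order of integration and using \eqref{eq:ode} at $t=0$, we find
\[
\mathbb E\,\overline\varepsilon\ge\frac1B\int_0^\infty h(s)\,ds
=\frac1{B\,M(0)}\int_0^\infty\frac{u^n}{n}\,e^{-u^2/2}\,du
=\frac{M'(0)}{B\,nM(0)}=\frac{M'(0)}{B\,M''(0)} .
\]
Finally, $M'$ is the radial integral in dimension $n+1$. Lemma~\ref{lem:growth} in that dimension gives $M''(0)/M'(0)\le\sqrt{n+1}$.
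\end{proof}

\section{Discussion}

The two halves of Theorem~\ref{thm:main} are one inequality read on opposite sides of zero. For $t\le0$ the smaller factor in \eqref{eq:key} is $m$, and for $t\ge0$ it is $m-t$. This accounts for the common coefficient $\sqrt n$. It also accounts for the extra term $b^2/2$, which turns $\|w\|^2$ into $\|\Pi_{V^*}w\|^2$ in the upper bound.

The cone enters the relative bounds only through the range of $w\cdot\theta$ over its unit vectors. Thin cones show that \eqref{eq:sandwich} is the most this information can give. For wide cones, the exact formula \eqref{eq:polar} remains available, and better estimates amount to understanding how $w\cdot\theta$ is distributed over $V\cap\Sph$.

\end{document}
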